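\documentclass[11pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\kl}{\textnormal{KL}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bj}{\mathbf j}
\newcommand{\bJ}{\mathbf J}
\def\NN{\mathbb N}
\def\FF{\mathbb F}
\def\XX{\mathbb X}
\def\PP{\mathbb P}
\def\EE{\mathbb E}

\begin{document}

\begin{center}
{\bf\LARGE On The Errors Of A Confident Posterior:\\[3pt]
A Zero-Or-Overshoot Law Under KL Support}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kullback--Leibler (KL) support does not guarantee Hellinger consistency of a posterior distribution, as Barron's counterexample shows. A posterior that fails to contract at least reveals its failure. We ask what errors are possible when it does contract, around a density that may depend on the data. We prove that, under KL support alone, a contracted posterior cannot moderately underestimate the truth: outside a set of small probability, the ratio of the estimated to the true density is either close to zero or at least close to one. This is the only restriction on the shape of the error. A law with mean at most one, other than the point mass at one, is a possible limit for this ratio along a given set of sample sizes if and only if it gives no mass to $(0,1)$ and the set has density zero. These laws are precisely the mixtures of the two-valued profiles behind Barron's example and the $\gamma$-inconsistency of Bariletto and Walker. It follows that a contracted posterior with a nonvanishing mean can be trusted without any entropy condition. The results hold in probability, and we show that the law has no almost sure version.
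\end{abstract}

\section{Introduction}

This article concerns the ways in which a posterior distribution on densities can be wrong. If the true density $f_\star$ lies in the Kullback--Leibler (KL) support of the prior, the posterior is weakly consistent \cite{schwartz}. Hellinger consistency is usually obtained by adding entropy or summability conditions \cite{bsw,ggr,walker}, and a counterexample of Barron \cite{barron88,bsw} shows that some addition is needed. Later work traced such failures to oscillating densities that track the data \cite{wlp,bfw,bw26a}, and used this insight to remove prior restrictions for Gaussian mixtures \cite{bw26b}. Bariletto and Walker \cite{bw25} singled out a special feature of Barron's example. The densities that attract the posterior equal either $0$ or $2f_\star$, so that their likelihood ratio is exactly $e^{\gamma n}$ with $\gamma=\ln2$. They call this $\gamma$-inconsistency and treat it as an extreme case of a more general phenomenon.

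These results compare the posterior with the unknown truth. What a statistician can observe is whether the posterior has contracted. Barron's prior weights equally all the oscillating densities of a given resolution, and a posterior spread over a multitude of them would not be mistaken for a precise answer. The more dangerous failure is a posterior that sits in a tiny Hellinger ball with the wrong center. Without KL support this is a classical possibility \cite{freedman}. With KL support, weak consistency excludes a fixed wrong center, but says nothing about one that moves with the data. We therefore ask: \emph{what can a posterior with KL support be confidently wrong about?}

The answer is rigid. Let $\hat f_n$ be the posterior mean. Theorem~\ref{thm:gap} shows that, when the posterior is contracted, the ratio $\hat f_n/f_\star$ asymptotically takes its values in
\[
\{0\}\cup[1,\infty).
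\]
Thus a posterior may be sure that the density vanishes on a region where it does not. It cannot be sure that the density is one half, or nine tenths, of its true value. We assume nothing about the size of the model or its likelihood ratios; in particular, the $\beta$-boundedness of \cite{bw25} is not needed. Conversely, every law on $\{0\}\cup[1,\infty)$ with mean at most one occurs, along any prescribed set of sample sizes of density zero. Theorem~\ref{thm:main} combines the two directions into a complete classification. Since these laws are the mixtures of two-valued profiles of Barron's type, the extreme case of \cite{bw25} is the building block of every confident error.

The closest general result we know is the Ces\`aro consistency of the predictive density \cite{barron87}; see also \cite{walker,wlp}. It limits how often a confident error can occur, and we use it for that purpose, but it does not constrain the shape of the error. As far as we know, that question has not been considered.

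Section~\ref{sec:setup} fixes notation and proves two preliminary facts. Section~\ref{sec:barron} constructs confident versions of Barron's counterexample. Section~\ref{sec:necessary} proves the necessary condition and the classification, and Section~\ref{sec:conclusion} concludes.

\section{Formal setup and preliminary results}\label{sec:setup}

Let $\FF$ be a family of probability densities on a $\sigma$-finite measure space $(\XX,\mathscr X,\lambda)$, with $(f,x)\mapsto f(x)$ jointly measurable, and let $\Pi$ be a prior on $\FF$. We write $F$ for the distribution with density $f$. The observations $X_1,X_2,\dots$ are iid from $F_\star$, and $\PP$ and $\EE$ refer to their law. Put $L_f:=f/f_\star$, with $L_f:=0$ where $f_\star=0$, and
\[
R_n(f):=\prod_{i=1}^nL_f(X_i),\qquad Z_n:=\int R_n\dd\Pi,\qquad
\Pi_n(\mathrm df):=\frac{R_n(f)\,\Pi(\mathrm df)}{Z_n}.
\]
Thus $\Pi_n$ is the posterior, and $\hat f_n:=\int f\,\Pi_n(\mathrm df)$ is its mean. With $\kl(f,g):=\int f\ln(f/g)\dd\lambda$, the density $f_\star$ is in the \emph{KL support} of $\Pi$ if $\Pi\{f:\kl(f_\star,f)<\delta\}>0$ for every $\delta>0$.

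For $D\in\mathscr X$, write $\|g\|_D:=\int_D|g|\dd\lambda$, and let $\|g\|:=\|g\|_\XX$. The \emph{spread} of the posterior on $D$ is
\[
s_n(D):=\int\|f-\hat f_n\|_D\,\Pi_n(\mathrm df),\qquad s_n:=s_n(\XX).
\]
It can be computed without knowing $f_\star$. The Hellinger distance satisfies $d_h^2(f,g)\le\|f-g\|\le2d_h(f,g)$, so $s_n$ is small exactly when some small Hellinger ball carries almost all the posterior mass.

The \emph{profile} $\nu_f$ of a density $f$ is the law of $L_f$ under $F_\star$. It is a probability measure on $[0,\infty)$ with mean at most one, and
\begin{equation}\label{eq:tv}
\tfrac12\|f-f_\star\|=\int(1-t)_+\,\nu_f(\mathrm dt).
\end{equation}

\begin{definition}
Let $T\subseteq\NN$ be infinite and let $\nu$ be a probability measure on $[0,\infty)$. The posterior is \emph{$\nu$-confident along $T$} if, as $n\to\infty$ in $T$, we have $s_n\to0$ and $\nu_{\hat f_n}\to\nu$ weakly, both in probability.
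\end{definition}

By \eqref{eq:tv}, the case $\nu=\delta_1$ is Hellinger consistency in probability along $T$. Any other $\nu$ describes a confident error. We say that $T$ has \emph{density zero} if $|T\cap[1,n]|=o(n)$.

KL support enters our analysis through the quantity $\rho_n:=-\EE\ln Z_n$. The first lemma is due to Barron \cite{barron87}.

\begin{lemma}\label{lem:cesaro}
If $f_\star$ is in the KL support of $\Pi$, then $0\le\rho_n<\infty$ and
$\sum_{m=0}^{n-1}\EE\,\kl(f_\star,\hat f_m)=\rho_n=o(n)$.
\end{lemma}

\begin{proof}
Since $\EE Z_n\le1$, we have $\rho_n\ge0$. Restricting the integral defining $Z_n$ to $B:=\{f:\kl(f_\star,f)<\delta\}$ and applying Jensen's inequality gives $\rho_n\le n\delta-\ln\Pi(B)$. The identity follows from $Z_{m+1}/Z_m=L_{\hat f_m}(X_{m+1})$.
\end{proof}

The second lemma says that, to a draw $f$ from the posterior, any fixed number of the observations look like a sample from $f$, even if $f$ is far from $f_\star$. It is a relative of Csisz\'ar's conditional limit theorem \cite{csiszar}, and the proof is a standard change of measure, as in \cite{zhang}.

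\begin{lemma}\label{lem:own}
Assume that $f_\star$ is in the KL support of $\Pi$. For all $n,K\in\NN$ and all measurable $\varphi:\FF\times\XX^K\to[0,1]$,
\[
\EE\int\Big\{\varphi(f,X_{n+1},\dots,X_{n+K})-\int\varphi(f,\cdot)\dd F^K\Big\}\,\Pi_{n+K}(\mathrm df)
\le\Big(\frac{K\rho_{n+K}}{2n}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $N:=n+K$ and $m:=\lfloor N/K\rfloor\ge n/K$. Split the last $mK$ observations into $m$ blocks of length $K$, and let $V(f)$ be the sum over the blocks of the expression in braces. The posterior is symmetric in the data, so the left-hand side equals $m^{-1}\EE\int V\dd\Pi_N$. For $t>0$, Hoeffding's lemma gives
\[
\EE\big[e^{tV(f)}R_N(f)\big]\le\int e^{tV(f)}\dd F^N\le e^{mt^2/8}.
\]
Two applications of Jensen's inequality now yield
\[
t\,\EE\int V\dd\Pi_N\le\EE\ln\int e^{tV}R_N\dd\Pi-\EE\ln Z_N\le\frac{mt^2}{8}+\rho_N .
\]
Optimizing over $t$ bounds $m^{-1}\EE\int V\dd\Pi_N$ by $(\rho_N/2m)^{1/2}$.
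\end{proof}

\section{Confident versions of Barron's counterexample}\label{sec:barron}

In this section $\XX=[0,1)$, $\lambda$ is Lebesgue measure, and $f_\star=f_0$ is uniform. Barron's model is $\FF_0\cup\FF_\triangle$. The family $\FF_0$ consists of the densities
\[
f_\theta(x):=\exp\{-\theta+\sqrt{2\theta}\,\Phi^{-1}(x)\},\qquad\theta\in[0,1],
\]
where $\Phi$ is the standard normal distribution function. The family $\FF_\triangle$ consists of the densities that, for some $N$, equal $2$ on half of the $2N^2$ consecutive intervals of length $1/(2N^2)$ and $0$ on the others. The role of $\FF_0$ is to supply KL support while contributing little to $Z_n$, and its contribution can be made smaller than any subexponential sequence.

\begin{lemma}\label{lem:thin}
If $0\le\phi(n)=o(n)$, there is a prior $\Pi_0$ on $\FF_0$, with $f_0$ in its KL support, such that $e^{\phi(n)}\int R_n\dd\Pi_0\to0$ almost surely.
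\end{lemma}

\begin{proof}
We have $\kl(f_0,f_\theta)=\theta$ and $\EE R_n(f_\theta)^{1/2}=e^{-n\theta/4}$. Put $C_m:=\sum_ne^{\phi(n)/2-n/(4m)}<\infty$, and give $f_{1/m}$ mass $v_m\propto4^{-m}C_m^{-2}$. By subadditivity of the square root,
\[
\EE\sum_n\Big(e^{\phi(n)}\int R_n\dd\Pi_0\Big)^{1/2}\le\sum_mv_m^{1/2}C_m<\infty.\qedhere
\]
\end{proof}

Every member of $\FF_\triangle$ has the profile $\mu_{\ln2}$, where
\[
\mu_\gamma:=(1-e^{-\gamma})\,\delta_0+e^{-\gamma}\,\delta_{e^\gamma}\quad(0\le\gamma<\infty),\qquad\mu_\infty:=\delta_0 .
\]
A density with profile $\mu_\gamma$, $\gamma<\infty$, is the truth conditioned on a set of probability $e^{-\gamma}$. Its likelihood ratio is $0$ or $e^{\gamma n}$, the value that appears in the definition of $\gamma$-inconsistency in \cite{bw25}.

\begin{definition}\label{def:barron}
A probability measure $\nu$ on $[0,\infty)$ is a \emph{Barron mixture} if $\nu((0,1))=0$ and $\int t\,\nu(\mathrm dt)\le1$.
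\end{definition}

These are exactly the mixtures of the laws $\mu_\gamma$, $\gamma\in[0,\infty]$. Indeed, one can take as mixing measure the image of $t\,\nu(\mathrm dt)$ under $t\mapsto\ln t$, with any missing mass placed at $\infty$. Since $\gamma\mapsto\mu_\gamma$ is weakly continuous on $[0,\infty]$, every Barron mixture is a weak limit of averages
\begin{equation}\label{eq:average}
d^{-1}(\mu_{\gamma_1}+\dots+\mu_{\gamma_d}),\qquad d\in\NN,\quad\gamma_1,\dots,\gamma_d\in(0,\infty).
\end{equation}

\subsection{Collapse on a single density}

We list independent candidates and let the prior decrease so steeply that the first candidate compatible with the data takes all the posterior mass. Steepness reduces the marginal likelihood, so we use it only near the sample sizes of interest.

Fix an infinite set $T$ of density zero. Let $w(v):=(1+\operatorname{dist}(v,T))^{-1/2}$ and $W(t):=\int_0^tw(v)\dd v$. For every $M>0$ we have $W(t)\le2M|T\cap[0,t+M]|+tM^{-1/2}$, so $W(t)=o(t)$. Hence $\omega(t):=\inf_{u\ge t}(u/W(u))^{1/2}$ is at least one and increases to infinity. Define
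\[
\psi(t):=\int_0^t\omega(v)w(v)\dd v,\qquad\phi(n):=\psi(2n)+\sqrt n .
\]
Both functions are increasing, and $2\sqrt t-O(1)\le\psi(t)\le(tW(t))^{1/2}=o(t)$. Moreover, for $n\in T$ and $t,\Delta>0$,
\begin{equation}\label{eq:steep}
\psi(t+\Delta)-\psi(t)\ge\frac{\omega(t)\,\Delta}{(1+|t-n|+\Delta)^{1/2}}.
\end{equation}

Let $U_0,U_1,\dots$ be independent uniform variables on $(\XX,\lambda)$, built from disjoint subsequences of the binary digits of $x$. Given $\gamma_1,\dots,\gamma_d\in(0,\infty)$, form the cells $I_c:=\{(c-1)/d\le U_0<c/d\}$. For $\bj=(j_1,\dots,j_d)\in\NN^d$, define
\[
g_\bj:=\sum_{c=1}^de^{\gamma_c}\,1_{I_c}\,1\{U_{j_c}<e^{-\gamma_c}\},\qquad
t(\bj):=\sum_{c=1}^d\frac{\ln j_c}{\gamma_c},\qquad
\Lambda(\bj):=\frac{C\,e^{-\psi(t(\bj))}}{j_1\cdots j_d}.
\]
Each $g_\bj$ is a density with profile \eqref{eq:average}. The sum of $(j_1\cdots j_d)^{-1}$ over $\{t(\bj)\le k\}$ is at most $\prod_c(1+\gamma_ck)$. By the lower bound on $\psi$, we may therefore choose $C>0$ so that $\Lambda$ has total mass one.

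\begin{lemma}\label{lem:leader}
There are data-dependent indices $\bJ_n\in\NN^d$ such that, with $\ell_n:=\Lambda(\bJ_n)R_n(g_{\bJ_n})$:
\begin{enumerate}
\item[(i)] $R_n(g_\bj)=0$ whenever $t(\bj)<t(\bJ_n)$, and the sequence $t(\bJ_n)-n$ is tight;
\item[(ii)] as $n\to\infty$ in $T$, $\PP(\ell_n\ge e^{-\phi(n)})\to1$ and $\ell_n^{-1}\sum_{\bj\ne\bJ_n}\Lambda(\bj)R_n(g_\bj)\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $U_0(X_1),\dots,U_0(X_n)$, and let $n_c$ be the number of observations in $I_c$. Say that $j$ \emph{survives} in cell $c$ if $U_j(X_i)<e^{-\gamma_c}$ for all these observations. Different indices survive independently, each with probability $q_c:=e^{-\gamma_cn_c}$. We have $R_n(g_\bj)=\prod_cq_c^{-1}$ if every $j_c$ survives in its cell, and $R_n(g_\bj)=0$ otherwise. Let $J_{c,1}<J_{c,2}<\cdots$ be the survivors in cell $c$, and set $\bJ_n:=(J_{1,1},\dots,J_{d,1})$. The first assertion of (i) follows.

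Fix $B\ge2e$. A union bound over sets of $m$ indices gives
\[
\PP(q_cJ_{c,m}<m/B)\le(m/B)^m/m!\le(e/B)^m.
\]
Since $\EE(q_cJ_{c,1})=1$, each of the events $\{q_cJ_{c,1}>B\}$ and $\{J_{c,2}-J_{c,1}<J_{c,1}/B\}$ has probability at most $1/B$. Thus, with probability at least $1-8d/B$, for all $c$ and all $m\ge2$,
\begin{equation}\label{eq:good}
B^{-1}\le q_cJ_{c,1}\le B,\qquad J_{c,m}/J_{c,1}\ge\max\{1+B^{-1},\,mB^{-2}\}.
\end{equation}
We work on this event; the constants below do not depend on $n$. First,
\[
|t(\bJ_n)-n|=\Big|\sum_c\gamma_c^{-1}\ln(q_cJ_{c,1})\Big|\le H:=\ln B\sum_c\gamma_c^{-1},
\]
which proves tightness. Next, $\ell_n\ge CB^{-d}e^{-\psi(n+H)}\ge e^{-\phi(n)}$ for large $n$.

Any other index with positive likelihood has the form $\bj=(J_{c,m_c})_{c\le d}$ with $M:=m_1\cdots m_d\ge2$. By \eqref{eq:good}, $t(\bj)-t(\bJ_n)\ge b\ln M$ for a constant $b>0$. If $n\in T$ and $n>H$, then \eqref{eq:steep} gives $\psi(t(\bj))-\psi(t(\bJ_n))\ge\kappa\,\omega(n-H)\sqrt{\ln M}$ for a constant $\kappa>0$. Using \eqref{eq:good} once more,
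\[
\ell_n^{-1}\sum_{\bj\ne\bJ_n}\Lambda(\bj)R_n(g_\bj)\le
B^{2d}\sum_{(m_1,\dots,m_d)\ne(1,\dots,1)}M^{-1}\exp\{-\kappa\,\omega(n-H)\sqrt{\ln M}\}.
\]
The sum of $M^{-1}$ over the tuples with $M\le e^k$ is at most $(1+k)^d$. So the series converges, and it tends to zero by dominated convergence. Letting $B\to\infty$ proves (ii).
\end{proof}

To reach an arbitrary Barron mixture, we use a sequence of these families and pass from one to the next inside the gaps of $T$.

\begin{theorem}\label{thm:construct}
Let $\nu$ be a Barron mixture and let $T$ be an infinite set of density zero. There is a prior with $f_0$ in its KL support whose posterior is $\nu$-confident along $T$ and satisfies $\max_f\Pi_n\{f\}\to1$ in probability along $T$. For $\nu=\mu_{\ln2}$, the prior can be chosen on Barron's model $\FF_0\cup\FF_\triangle$.
\end{theorem}

\begin{proof}
Choose laws $\nu^{(r)}\to\nu$ of the form \eqref{eq:average}, and write $g_{r,\bj}$, $t_r$, $\Lambda_r$, $\bJ_{r,n}$, $\ell_{r,n}$ for the objects associated with $\nu^{(r)}$. By tightness, there are $G_r\ge1$ such that
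\begin{equation}\label{eq:tight}
\PP\big(|t_k(\bJ_{k,n})-n|\ge G_r\big)\le r^{-2}\qquad\text{for all }k\le r\text{ and all }n.
\end{equation}
Starting from $a_0:=1$, define integers $\tau_1<\tau_2<\cdots$ and weights $a_r:=a_{r-1}e^{-\phi(\tau_r)}/(r+1)$ recursively, so that:
\begin{enumerate}
\item[(a)] $\operatorname{dist}(\tau_r,T)\ge G_r$;
\item[(b)] $a_r\ge e^{-2\phi(\tau_r)}$;
\item[(c)] for each $n\in T$ with $n>\tau_r$, with probability at least $1-1/r$, we have $\ell_{r,n}\ge e^{-\phi(n)}$ and $\sum_{\bj\ne\bJ_{r,n}}\Lambda_r(\bj)R_n(g_{r,\bj})\le\ell_{r,n}/r$.
\end{enumerate}
Conditions (b) and (c) hold for all large $\tau_r$, by $\phi\to\infty$ and Lemma~\ref{lem:leader}. Condition (a) can then be met because $T$ has arbitrarily long gaps. Let $\Pi_0$ be given by Lemma~\ref{lem:thin} applied to $3\phi$, and set
\[
\Pi\propto\Pi_0+\sum_{r\ge1}a_r\sum_{\bj:\,t_r(\bj)<\tau_{r+1}}\Lambda_r(\bj)\,\delta_{g_{r,\bj}} .
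\]
Then $f_0$ is in the KL support of $\Pi$.

Take $n\in T$ with $\tau_r<n<\tau_{r+1}$, and consider the contributions to $Z_n$, ignoring the normalizing constant. By (a) and \eqref{eq:tight}, with probability at least $1-1/r$, we have $t_k(\bJ_{k,n})>\tau_r$ for all $k<r$ and $t_r(\bJ_{r,n})<\tau_{r+1}$. On this event the stages $k<r$ contribute nothing, by Lemma~\ref{lem:leader}(i), and stage $r$ contains the index $\bJ_{r,n}$. If the event in (c) also occurs, this index contributes
\[
a_r\ell_{r,n}\ge a_re^{-\phi(n)}\ge e^{-3\phi(n)},
\]
and the rest of stage $r$ contributes at most $a_r\ell_{r,n}/r$. The contribution of $\Pi_0$ is $o(e^{-3\phi(n)})$ almost surely. That of the later stages has expectation at most
\[
\sum_{k>r}a_k\le2a_{r+1}\le\frac{2a_re^{-\phi(n)}}{r+2}.
\]
Since $r\to\infty$ with $n$, Markov's inequality shows that $g:=g_{r,\bJ_{r,n}}$ satisfies $\Pi_n\{g\}\to1$ in probability along $T$. Hence $s_n\to0$ and $\|\hat f_n-g\|\to0$ in probability, while $\nu_g=\nu^{(r)}\to\nu$.

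For $\nu=\mu_{\ln2}$, take $d=1$ and $\gamma_1=\ln2$ at every stage. Each $g_{r,\bj}$ is then, almost everywhere, twice the indicator that one binary digit vanishes, and so belongs to $\FF_\triangle$.
\end{proof}

\section{A necessary condition for confident error}\label{sec:necessary}

The construction relies on zeros, which allow one observation to eliminate a candidate. One might expect a more careful design to work with other profiles, for instance with densities taking the values $1/2$ and $3/2$, or $0$, $1/2$ and $3$. We now show that no design does.

The idea is as follows. Suppose the posterior is sure of a density that equals $af_\star$ on a set $A$, where $0<a<1$. With probability $F_\star(A)^K$ the next $K$ observations all fall in $A$. Since $a>0$, the posterior is then still sure of the same density. By Lemma~\ref{lem:own}, however, such an outcome has probability at most about $(aF_\star(A))^K$. So the initial situation has probability at most about $a^K$, and $K$ is arbitrary. The precise statement needs contraction only on the region under study.

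\begin{theorem}\label{thm:gap}
Assume that $f_\star$ is in the KL support of $\Pi$. For $D\in\mathscr X$, $\varepsilon\in(0,1/2)$ and $\eta>0$, let $E_n$ be the event that
\[
s_n(D)\le\eta\qquad\text{and}\qquad
F_\star\big(\{x\in D:\varepsilon\le\hat f_n(x)/f_\star(x)\le1-\varepsilon\}\big)\ge\varepsilon .
\]
Then, for all $n,K\in\NN$,
\begin{equation}\label{eq:gap}
\PP(E_n)\le\Big(1-\frac\varepsilon2\Big)^K+\Big(\frac{12}{\varepsilon^3}\Big)^K\eta
+\varepsilon^{-K}\Big(\frac{K\rho_{n+K}}{2n}\Big)^{1/2}.
\end{equation}
In particular, $\lim_{\eta\downarrow0}\limsup_{n\to\infty}\PP(E_n)=0$.
\end{theorem}

\begin{proof}
Let $\chi$ equal $1$ on $[\varepsilon,1-\varepsilon]$, vanish outside $(\varepsilon/2,1-\varepsilon/2)$, and be linear on the two remaining intervals. For any density $f$, define
\[
c_f:=\max\Big\{\varepsilon,\int_D\chi(L_f)\dd F_\star\Big\},\qquad
h_f:=\frac{1_D\,\chi(L_f)}{c_f},\qquad k_f:=h_fL_f .
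\]
Then $0\le h_f\le1/\varepsilon$ and $\int h_f\dd F=\int k_f\dd F_\star\le1-\varepsilon/2$. We compare two bounds on the expectation of
\[
Y:=\int\prod_{i=1}^Kh_f(X_{n+i})\,\Pi_{n+K}(\mathrm df).
\]
Lemma~\ref{lem:own}, applied to $\varphi(f,x)=\varepsilon^K\prod_ih_f(x_i)$, gives
\begin{equation}\label{eq:upper}
\EE Y\le(1-\varepsilon/2)^K+\varepsilon^{-K}\big(K\rho_{n+K}/2n\big)^{1/2}.
\end{equation}

For the lower bound, note that $\chi$ and $t\mapsto t\chi(t)$ are Lipschitz with constants $2/\varepsilon$ and $3/\varepsilon$. For any two densities $f$ and $g$, therefore,
\begin{equation}\label{eq:lip}
\int|k_f-k_g|\dd F_\star\le\frac{3\|f-g\|_D}{\varepsilon c_f}+\frac{|c_f-c_g|}{c_f}\int k_g\dd F_\star
\le\frac5{\varepsilon^2}\,\|f-g\|_D .
\end{equation}
Fix $X_1,\dots,X_n$, and write $\hat L,\hat h,\hat k$ for the functions associated with $\hat f_n$. With $u^{\otimes K}(x):=\prod_iu(x_i)$, define on $\XX^K$
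\[
P:=\int k_f^{\otimes K}\,\Pi_n(\mathrm df),\qquad Q:=\int L_f^{\otimes K}\,\Pi_n(\mathrm df).
\]
At the point $(X_{n+1},\dots,X_{n+K})$, we have $Q=Z_{n+K}/Z_n\in(0,\infty)$ almost surely, and $Y=P/Q$ by Bayes' theorem. Also $0\le P/Q\le\varepsilon^{-K}$.

If $u,v\ge0$ have integrals at most one, a telescoping sum shows that the $L^1$ distance between $u^{\otimes K}$ and $v^{\otimes K}$ is at most $K$ times that between $u$ and $v$. Together with \eqref{eq:lip}, this yields
\[
\int|P-\hat k^{\otimes K}|\dd F_\star^K\le\frac{5K}{\varepsilon^2}\,s_n(D),\qquad
\int_{D^K}|Q-\hat L^{\otimes K}|\dd F_\star^K\le K\,s_n(D).
\]
Let $A:=\{\hat h>0\}\subseteq D$. On $A^K$ we have $\hat L^{\otimes K}\ge(\varepsilon/2)^K$ and
\[
\Big(\frac PQ-\hat h^{\otimes K}\Big)\hat L^{\otimes K}=(P-\hat k^{\otimes K})+\frac PQ\,(\hat L^{\otimes K}-Q).
\]
It follows that
\[
\int_{A^K}\Big|\frac PQ-\hat h^{\otimes K}\Big|\dd F_\star^K
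\le\Big(\frac2\varepsilon\Big)^KK\,(5\varepsilon^{-2}+\varepsilon^{-K})\,s_n(D)
\le\Big(\frac{12}{\varepsilon^3}\Big)^Ks_n(D).
\]
On $E_n$ we have $\int_D\chi(\hat L)\dd F_\star\ge\varepsilon$, so $\int_A\hat h\dd F_\star=1$. Hence $\EE(Y\mid X_1,\dots,X_n)\ge1-(12/\varepsilon^3)^K\eta$ on $E_n$. As $Y\ge0$, we obtain
\[
\EE Y\ge\PP(E_n)-(12/\varepsilon^3)^K\eta ,
\]
and \eqref{eq:upper} gives \eqref{eq:gap}. For the last assertion, let $n\to\infty$ using Lemma~\ref{lem:cesaro}, then $\eta\downarrow0$, and then $K\to\infty$.
\end{proof}

Combining this with Section~\ref{sec:barron} gives the main result of the article.

\begin{theorem}\label{thm:main}
Let $F_\star$ be nonatomic, let $\nu\ne\delta_1$ be a probability measure on $[0,\infty)$, and let $T\subseteq\NN$ be infinite. The following are equivalent.
\begin{enumerate}
\item[(i)] Some model $(\FF,\Pi)$ with $f_\star$ in the KL support of $\Pi$ has a posterior that is $\nu$-confident along $T$.
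\item[(ii)] The law $\nu$ is a Barron mixture and $T$ has density zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (ii). Since $F_\star$ is nonatomic, there is a measurable $V:\XX\to[0,1)$ that is uniform under $F_\star$. The map $g\mapsto f_\star\cdot(g\circ V)$ sends $f_0$ to $f_\star$. It preserves profiles, $L^1$ distances, KL divergences, and the joint law of the likelihood ratios. So it carries the prior of Theorem~\ref{thm:construct} to one satisfying (i).

Assume (i). Profiles have mean at most one, and so does their weak limit $\nu$. If $\nu((0,1))>0$, choose $\varepsilon\in(0,1/2)$ with $\nu((\varepsilon,1-\varepsilon))>\varepsilon$. By the portmanteau theorem, the event $E_n$ with $D=\XX$ has probability tending to one along $T$, for every $\eta>0$. This contradicts Theorem~\ref{thm:gap}, so $\nu$ is a Barron mixture.

Since $\nu\ne\delta_1$, we now have $c:=\nu(\{0\})>0$. By \eqref{eq:tv}, $\|\hat f_n-f_\star\|\to2c$ in probability along $T$. Pinsker's inequality gives $\EE\,\kl(f_\star,\hat f_n)\ge c^2$ for all large $n\in T$, and Lemma~\ref{lem:cesaro} shows that $T$ has density zero.
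\end{proof}

Theorem~\ref{thm:gap} also gives a guarantee whose conditions, apart from KL support, can be read off the posterior.

\begin{corollary}\label{cor:check}
Assume that $f_\star$ is in the KL support of $\Pi$, and let $g:\XX\to(0,\infty)$ be any fixed measurable function. For every $\delta>0$,
\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\PP\Big(s_n\le\eta,\ \int_{\{\hat f_n\ge g\}}(f_\star-\hat f_n)_+\dd\lambda>\delta\Big)=0 .
\]
In particular, the same holds for the event that $s_n\le\eta$, $\hat f_n\ge g$ everywhere, and $\|\hat f_n-f_\star\|>2\delta$.
\end{corollary}

\begin{proof}
Split the domain of integration according to whether $\hat f_n/f_\star$ is below $\varepsilon$, in $[\varepsilon,1-\varepsilon]$, or above $1-\varepsilon$. On $\{s_n\le\eta\}\setminus E_n$, with $D=\XX$, the integral is at most $F_\star(g<\varepsilon f_\star)+2\varepsilon$. This is less than $\delta$ for small $\varepsilon$. The last statement follows from \eqref{eq:tv}.
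\end{proof}

In words, the mean of a contracted posterior is an approximate upper bound for the true density wherever that mean is not negligible.

So far the sample sizes have been deterministic, whereas the notions of inconsistency in \cite{bw25} concern events that occur infinitely often. The difference matters. Our last result, based on Derrida's random energy model \cite{derrida}, shows that a forbidden profile can appear at sample sizes selected by the data.

\begin{theorem}\label{thm:random}
Let $f_\star$ be uniform on $[0,1)$, and let $g_j:=1/2+b_j$, where $b_j(x)$ is the $j$th binary digit of $x$. There is a prior with $f_\star$ in its KL support such that $\limsup_{n\to\infty}\max_j\Pi_n\{g_j\}=1$ almost surely.
\end{theorem}

\begin{proof}
We have $R_n(g_j)=2^{-n}3^{S_j}$, where the $S_j$ are independent $\mathrm{Bin}(n,1/2)$ variables. Fix a rational $q\in(1/2,3/4)$ and $\delta>0$. Put $C:=2\sum_{i\ge1}(q/(3-3q))^i<\infty$, and choose $K\in\NN$ with $2C\,3^{-K}\le\delta$. For $n$ such that $k:=qn$ is an integer, let $p:=\PP(S_1\ge k)\le1/2$ and take a block of $N:=\lfloor1/p\rfloor$ indices.

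Let $E$ be the event that one index in the block has $S_j=k+K$, while the others have $S_j<k$ and satisfy $\sum3^{S_j-k}\le2C$. For $1\le i\le k$ we have $\PP(S_1=i-1)/\PP(S_1=i)\le q/(1-q)$, so $\EE(3^{S_1-k}\mid S_1<k)\le Cp$. By Markov's inequality,
\[
\PP(E)\ge\tfrac12\,N\,\PP(S_1=k+K)\,(1-p)^{N-1}\ge\frac{\PP(S_1=k+K)}{16p}.
\]
As $n\to\infty$, the ratio $\PP(S_1=k+K)/p$ tends to $(1-z)z^K$, where $z:=(1-q)/q$. Hence $\PP(E)\ge c(q,\delta)>0$ for large $n$.

Give the block the uniform prior. On $E$, the leading index receives posterior mass at least $1-\delta$, and its contribution to the marginal likelihood ratio is at least
\[
p\,2^{-n}3^k\ge\binom nk4^{-n}3^k\ge\frac{e^{-nI(q)}}{n+1}.
\]
Here $I(q):=q\ln(4q/3)+(1-q)\ln(4-4q)$. Note that $I(q)<I(1/2)=\kl(f_\star,g_j)<1$, and that $I(q)\to0$ as $q\uparrow3/4$.

Choose $(q_r,\delta_r)\to(3/4,0)$, repeating each value often enough that $\sum_rc(q_r,\delta_r)=\infty$. At stage $r$, use a new block of indices, a sample size $n_r$, and the weight $e^{-n_{r-1}}$, where $n_0:=0$. Put $a_r:=e^{-n_{r-1}-n_rI(q_r)}/(n_r+1)$. We choose $n_r>rn_{r-1}$ so large that three conditions hold. The event $E$ of stage $r$ has probability at least $c(q_r,\delta_r)$. The total weight of the later stages, which is at most $2e^{-n_r}$, is at most $4^{-r}a_r$. Finally, with probability at least $1-2^{-r}$, the earlier stages contribute at most $2^{-r}a_r$ at time $n_r$. The last condition can be met because these stages contain finitely many densities, each with $n^{-1}\ln R_n(g_j)\to-I(1/2)$.

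Since $-\ln a_r=o(n_r)$, Lemma~\ref{lem:thin} provides a prior $\Pi_0$ with KL support whose contribution at time $n_r$ is $o(a_r)$ almost surely. Add $\Pi_0$ to the weighted blocks and normalize. By Markov's inequality and the first Borel--Cantelli lemma, everything outside stage $r$ contributes $o(a_r)$ at time $n_r$, almost surely. The events $E$ of different stages involve different digits and are independent, so infinitely many of them occur almost surely. Along these stages the leading index contributes at least $a_r$, and its posterior mass tends to one.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the limiting profiles of the errors that a contracted posterior can make under KL support, and the sets of sample sizes along which it can make them. Every such error deletes part of the true distribution and does not reduce the rest. Of the peculiarities of Barron's example listed in \cite{bw25}, the vanishing of its densities thus has a precise role: at least approximately, it is indispensable for confident error. Our counterexamples, like Barron's, are built from the true density. The necessary condition, by contrast, applies to every prior with KL support. Theorem~\ref{thm:random} shows that the guarantee of Corollary~\ref{cor:check} does not extend to a statistician who samples until the posterior looks concentrated.

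\subsection{Future work}

Theorem~\ref{thm:gap} says nothing about a posterior that remains spread out, for instance over two distant densities. We conjecture that KL support alone implies
\[
\int\Big(f_\star(x)\,\Pi_n\{f:f(x)\ge\varepsilon f_\star(x)\}-\hat f_n(x)\Big)_+\lambda(\mathrm dx)\longrightarrow0
\]
in probability, for every $\varepsilon>0$. That is, the predictive density should fall short of the truth only to the extent that the posterior believes the density to vanish. Theorem~\ref{thm:gap} gives this when $s_n\to0$, but we have not proved it in general. The obstacle is that new observations in the underestimated region can move a spread-out posterior toward a competing density.

\begin{thebibliography}{99}

\bibitem{bfw} Bariletto, N., Flores, B., and Walker, S.~G. (2025). Posterior consistency in parametric models via a tighter notion of identifiability. arXiv:2504.11360.

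\bibitem{bw25} Bariletto, N. and Walker, S.~G. (2025). On a necessary condition for posterior inconsistency: new insights from a classic counterexample. arXiv:2510.18126.

\bibitem{bw26a} Bariletto, N. and Walker, S.~G. (2026). Weak without total variation convergence of distributions on $\mathbb R^d$. arXiv:2608.03290.

\bibitem{bw26b} Bariletto, N. and Walker, S.~G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback--Leibler support. arXiv:2612.37389.

\bibitem{barron87} Barron, A.~R. (1987). Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}, 85--91. Springer.

\bibitem{barron88} Barron, A.~R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, University of Illinois.

\bibitem{bsw} Barron, A., Schervish, M.~J., and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \emph{Ann. Statist.}, 27:536--561.

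\bibitem{csiszar} Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.}, 12:768--793.

\bibitem{derrida} Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B}, 24:2613--2626.

\bibitem{freedman} Freedman, D.~A. (1963). On the asymptotic behavior of Bayes' estimates in the discrete case. \emph{Ann. Math. Statist.}, 34:1386--1403.

\bibitem{ggr} Ghosal, S., Ghosh, J.~K., and Ramamoorthi, R.~V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. \emph{Ann. Statist.}, 27:143--158.

\bibitem{schwartz} Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete}, 4:10--26.

\bibitem{walker} Walker, S.~G. (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.}, 32:2028--2043.

\bibitem{wlp} Walker, S.~G., Lijoi, A., and Pr\"unster, I. (2005). Data tracking and the understanding of Bayesian consistency. \emph{Biometrika}, 92:765--778.

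\bibitem{zhang} Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34:2180--2210.

\end{thebibliography}

\end{document}
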